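# Noisy quantum devices that can be learned from their dimension alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Flammia and Preskill showed that an unknown quantum device can be learned, up to a unitary or anti-unitary change of basis, if it is promised to have a pure state, noiseless universal gates and a nontrivial measurement. For noisy devices this description is usually lost to gauge freedom. We show that complete positivity removes the gauge freedom for broad classes of noisy devices, so that an agent who knows only the Hilbert-space dimension can learn every operation.

Our main theorem concerns $n$ connected qubits with generic noisy, crosstalk-free single-qubit gates and a nontrivial measurement. The interaction pulses can be arbitrarily short and suffer independent single-qubit Lindblad noise of any strength. Up to a change of basis, every $2^n$-dimensional model with the same statistics differs from the truth only by a partial transposition and one dephasing parameter for each qubit that couples along a single axis. Exchange couplings that exceed the noise rates leave no ambiguity.

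We also prove uniqueness for devices with full one- and two-body control under sufficiently weak, always-on, non-unital single-qubit noise. Finally, for local, well-conditioned, weakly noisy devices with non-Ising couplings and two-qubit error rate $\eta$, we obtain valid error bars of size $O(\epsilon+\sqrt\eta)$ from $O(\epsilon^{-4}\log n)$ experiments. The dependence on $\epsilon$ and $\eta$ is optimal.

---

An experimenter who trusts none of her equipment can still learn to predict its output. It is harder to find out what the equipment does, for instance whether a wrong bit arose in preparation or in readout. Huang, Flammia and Preskill [1] call this second task learning the *intrinsic description*. They solved it under a promise of noiseless components, gave noisy examples where it is impossible, and asked what separates the two situations.

The obstacle is gauge freedom. Conjugating all operations by an invertible linear map changes no probability, and often produces another valid quantum model [2, 3]. Existing remedies trust some operations, restrict the noise model, or require a nearly ideal device [4–8].

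We show that many noisy devices need none of these remedies. Their statistics have only one quantum explanation of the given dimension, even among explanations with arbitrary nonlocal gates and correlated noise. This can hold when every state is mixed, every measurement is unsharp, and no gate is unitary. Non-unital noise on local gates forces all explanations to have the same subsystems. Interactions that are less local than the accompanying noise then force them to have the same Bloch balls.

The hypotheses of our uniqueness theorems are properties of the true device. The agent is not told that they hold. Section I presents the main classification and Section II applies and extends it. Full proofs and a discussion of earlier work are in the appendices.

## I. Foundations

### A. Learning without a model class

Following [1], a $d$-dimensional *world model* $\mathcal W=(\{\rho_x\},\{\mathcal E_y\},\{\mathcal M_z\})$ assigns states, channels and finite-outcome POVMs to action labels, which we take to be countable. An experiment consists of a preparation, a finite sequence of channels and a measurement.

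Let $V_d$ be the real space of Hermitian $d\times d$ matrices, and let $V_d^0$ be its traceless subspace. A *gauge* is an invertible, trace-preserving linear map $G$ on $V_d$. It acts by
$$\rho\mapsto G\rho,\qquad \mathcal E\mapsto G\mathcal EG^{-1},\qquad M\mapsto (G^{-1})^\dagger M .$$
It is *admissible* for $\mathcal W$ if $G\mathcal W$ is again a world model. The *Wigner maps* $\rho\mapsto U\rho U^\dagger$ and $\rho\mapsto U\rho^TU^\dagger$ are always admissible, and they do not change the physics.

An *explanation* of $\mathcal W$ is any $d$-dimensional world model that gives the same probabilities in every experiment. We call $\mathcal W$ *rigid* if every explanation is the image of $\mathcal W$ under a Wigner map.

Consider an agent that receives $d$, a finite set $\mathcal F$ of actions, and $\epsilon,\delta>0$. It experiments and may halt with a description of the actions in $\mathcal F$. Its error is the largest Hilbert–Schmidt error over $\mathcal F$, minimized over one global Wigner map. The agent is *sound* if, in every $d$-dimensional world, it halts with error above $\epsilon$ with probability at most $\delta$. We say that $\mathcal W$ is *learnable from its dimension* if some sound agent halts in $\mathcal W$ with probability at least $1-\delta$, for all $\mathcal F,\epsilon,\delta$.

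**Proposition 1.** *A world model is learnable from its dimension if and only if it is rigid. A single agent works for all rigid world models.*

This is a compactness argument with no efficiency guarantee (Appendix A). The substantial question is which noisy worlds are rigid.

Some exact structure is necessary. Suppose there are finitely many actions, all states, POVM elements and Choi matrices have full rank, and some measurement is nontrivial. Then every gauge near the identity is admissible, and the world is not rigid. The structure we use is locality.

### B. Noisy local gates reveal the subsystems

**Definition 2.** A finite family of channels on $\mathbb C^q$, $q\ge2$, is *generating* if no state is fixed by all of them and their restrictions to $V_q^0$ generate the algebra $\mathrm{End}(V_q^0)$.

For a qubit, quarter-turns about $x$ and $z$, each followed by weak relaxation along $z$ at finite temperature, form a generating pair. So does almost every pair of qubit channels. A family of unitary gates is never generating, since it fixes $I/q$.

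**Theorem 3 (Locality is learnable).** *Let $d=q_1\cdots q_n$. Suppose each site has a generating family of gates that act as the identity on the other sites. If a gauge $G$ keeps all these gates completely positive, then*
$$G=\mathrm{Ad}_U\circ(G_1\otimes\cdots\otimes G_n)$$
*for a unitary $U$ and single-site gauges $G_i$, where $\mathrm{Ad}_U(\rho)=U\rho U^\dagger$.*

*Proof idea.* In any admissible gauge, the observables fixed by the gates of one site form a matrix algebra. If that algebra had a nontrivial center, the coherences between its blocks would form an invariant subspace containing no nonzero fixed observable. A generating family has no such subspace, so the algebra defines a tensor factor. See Appendix B. ∎

For qubits, complete positivity thus reduces about $16^n$ gauge parameters to $9n$, beyond the choice of basis. The noise need not be weak, and each gate may have full Kraus rank on its site.

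### C. Interactions reveal the state space

Write $A^-=-i[A,\cdot\,]$ and $A^+=\{A,\cdot\,\}$. A Lindbladian on $n$ qubits has the form
$$L=H^-+\sum_{A,B\ne I}C_{AB}\Big(A(\cdot)B-\tfrac12\{BA,\cdot\,\}\Big),\tag{1}$$
where $A,B$ are Pauli strings and the Kossakowski matrix $C=C(L)$ is positive semidefinite [9].

**Definition 4.** A *pulsed device* is a world model on $n\ge2$ qubits with the following actions.

1. Each qubit has a generating family of gates acting on that qubit alone.
2. There are finitely many generators $L=H^-+\sum_iD_i$, each available as *pulses* $e^{tL}$ for $t=1,\frac12,\frac14,\dots$. Here $H$ is any Hamiltonian and $D_i$ is any Lindbladian on qubit $i$; both may vary between generators. Every bipartition of the qubits is coupled by some $H$.
3. There are finitely many further, arbitrary operations. They include a state and a POVM with an element not proportional to $I$.

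Fix a qubit $i$ and expand each Hamiltonian as $H=\sum_BA_B\otimes B$, where $B$ ranges over Pauli strings on the other qubits. Let $\mathcal A_i$ be the span of the traceless parts of all $A_B$ with $B\ne I$, over all generators. These are the axes through which qubit $i$ couples to the others.

Call qubit $i$ *Ising* if $\dim\mathcal A_i=1$. In that case, let $\Delta_i(c)$ be the gauge that multiplies the two Bloch components orthogonal to $\mathcal A_i$ by $c>0$. Let $T_S$ denote transposition of the qubits in $S$.

**Theorem 5 (Explanations of a pulsed device).** *Every explanation of a pulsed device $\mathcal W$ equals $G\mathcal W$ with*
$$G=\omega\circ T_S\circ\bigotimes_{i\ \mathrm{Ising}}\Delta_i(c_i),$$
*for a Wigner map $\omega$, a set $S$ of qubits and numbers $c_i>0$. Moreover:*

*(a) If no qubit is Ising, then $\mathcal W$ is rigid if and only if $T_S$ is inadmissible for every nonempty proper subset $S$.*

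*(b) Suppose qubit $i$ is Ising. Suppose also that all states and nonzero POVM elements are positive definite, every channel other than the pulses has full Kraus rank on the qubits it acts on, and $C(D_i)\succ0$ in every generator that acts on $i$. Then $\mathcal W$ is not rigid.*

The condition in (a) says that, across every cut, some operation has a negative partial transpose.

*Proof idea.* By Theorem 3 we may take $G$ to be a product. An exact trace identity shows that the total rate of errors affecting two given qubits is zero in every product gauge. Complete positivity makes the individual rates nonnegative, so each vanishes.

In every explanation, therefore, the interaction acts on qubit $i$ through commutators and anticommutators. These are the rotations and boosts of the Lorentz group on $V_2$. Two coupling axes determine the invariant quadratic form, which is the determinant, and hence determine the Bloch ball. One axis leaves one transverse scale free. See Appendix C. ∎

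## II. Case studies

### A. Exchange coupling or Ising coupling?

Suppose the Hamiltonians have only one- and two-body terms. Write the coupling of qubits $i,j$ as $\sum_{ab}J^{ij}_{ab}\,\sigma_a\otimes\sigma_b$. Let $\gamma_i=\operatorname{tr}C(D_i)$ be the noise rate of qubit $i$ in the same generator.

**Corollary 6.** *Consider such a pulsed device with no Ising qubit. Suppose the pairs that satisfy $\|J^{ij}\|_{\rm op}^2>\gamma_i\gamma_j$ in some generator form a connected graph. Then the device is learnable from its dimension.*

An example is a chain with pulses $J(XX+YY)$ and noise rates below $J$, for any $n$. Its initial state and measurement may have arbitrary correlated errors, and they are learned separately.

With $ZZ$ pulses instead, Theorem 5(b) rules out full learning under nondegenerate noise. However, $T_S$ and $\Delta_i(c)$ then preserve diagonal matrix elements. The populations of the initial state and the readout confusion matrix are still determined separately.

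### B. Noise that is never switched off

In a pulsed device, a single-qubit gate leaves the other qubits undisturbed. With weak noise and richer control, we can drop this assumption.

**Theorem 7 (Weak relaxation makes a device learnable).** *Fix a connected graph on $n\ge2$ qubits. Let $\mathcal P$ consist of all weight-one Pauli strings and all weight-two strings on edges. Let $D=\sum_iD_i$ be a sum of single-qubit Lindbladians with $D(I)\ne0$. There is $\gamma_0>0$, depending on the graph and on $D$, such that the following holds for $0<\gamma<\gamma_0$. Every world model containing a state, a nontrivial POVM and the channels*
$$e^{t(\gamma D\pm P^-)},\qquad P\in\mathcal P,\quad t=1,\tfrac12,\tfrac14,\dots$$
*is rigid.*

The conclusion fails at $\gamma=0$, where depolarization can be moved between preparation and measurement [1]. Adding an arbitrarily small amount of relaxation thus turns an unlearnable device into a learnable one.

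*Proof idea.* As $\gamma\to0$, admissible gauges approach Wigner maps composed with global depolarization. Positivity on errors of weight at least two controls most remaining directions to first order, and the others to second order. Together these bound the deviation by a small multiple of itself. See Appendix D. ∎

### C. Error bars from finitely many experiments

We now allow arbitrary two-qubit noise and ask for efficiency. In this subsection the agent does know the locality of the device.

A *graph device* has qubits on a known connected graph of bounded degree, with one arbitrary initial state. Each qubit has a fixed number of gates acting on it alone. The measurement is a product of readouts $\{M_i,I-M_i\}$. Each edge has pulses $e^{tL}$, $t=1,\frac12,\dots$, where $L$ is any Lindbladian on its two qubits.

An *edge model* lists $L$, the gates and readouts of the two qubits, and their initial reduced state. Let $s_2(J)$ be the second largest singular value of the coupling matrix of $L$. Let $\eta(L)$ be the sum of $C_{AA}$ over weight-two strings, and let $\eta$ be its maximum over the edges.

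**Theorem 8 (Efficient learning with error bars).** *There is an absolute constant $c_0>0$ for which the following holds. Fix a compact set $\mathcal Q$ of edge models, defined by polynomial inequalities with rational coefficients. Assume that, throughout $\mathcal Q$, both gate families are generating, neither $M_i$ is proportional to $I$, $s_2(J)>0$, and $\operatorname{tr}C(L)\le c_0s_2(J)$. Implicit constants depend only on $\mathcal Q$ and the degree bound.*

*(a) For graph devices with edge models in $\mathcal Q$, an algorithm uses $O(\epsilon^{-4}\log(n/\delta))$ experiments and polynomial time, and outputs all edge models and a number $r$. With probability at least $1-\delta$, all outputs are within $r$ of the truth after one global Wigner map, and $r=O(\epsilon+\sqrt\eta)$. The algorithm is not given $\eta$.*

*(b) For $n=2$ and a suitable $\mathcal Q$, both rates are optimal. For every small $\eta$, there are two devices with that rate and identical statistics at distance $\Omega(\sqrt\eta)$. There is also a device with $\eta=0$ on which any algorithm needs $\Omega(\epsilon^{-4})$ experiments to report $r\le\epsilon$ with probability $0.9$, if its error bars are correct with probability $0.9$ throughout $\mathcal Q$.*

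*Proof idea.* Fit each edge to accuracy $\epsilon^2$ with any model in $\mathcal Q$. A quantitative form of Theorem 5 shows that the fitted two-qubit error rate bounds the distance to the truth. The square root appears because an off-diagonal Kossakowski entry of size $s$ requires a diagonal entry only of size $s^2$. See Appendix E. ∎

## III. Conclusion

Intrinsic learning does not require a pure state, unitary gates or a promised noise model. For pulsed devices with nondegenerate noise, it is possible exactly when every qubit couples along at least two axes and every cut carries an operation with negative partial transpose.

Our exact results use Markovian dynamics, a known dimension and arbitrarily short pulses. We have not bounded the threshold in Theorem 7 as a function of $n$. We also do not know whether a useful form of Theorem 8 survives when the agent is not told that the device is local.

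---

# Appendices

We write $\operatorname{tr}$ for the trace of a matrix and $\operatorname{Tr}$ for the trace of a linear map on $V_d$. For Hermitian $\tau$ of trace one, not necessarily positive, put $R_\tau(\rho)=\operatorname{tr}(\rho)\,\tau$.

## Appendix A: Gauges and generators

### A.1 Explanations are gauges

A *composed state* is a prepared state followed by channels. A *composed effect* is a POVM element pulled back through channels. Call $\mathcal W$ *spanning* if both kinds of operators span $V_d$. The next lemma is standard [2, 11].

**Lemma A.1.** *If $\mathcal W$ is spanning, every explanation equals $G\mathcal W$ for a unique gauge $G$. Hence $\mathcal W$ is rigid if and only if all its admissible gauges are Wigner maps.*

*Proof.* Choose bases $s_a$ of composed states and $e_b$ of composed effects. Use primes for their counterparts in the explanation. The matrix $\operatorname{tr}(e'_bs'_a)=\operatorname{tr}(e_bs_a)$ is invertible, so the primed families are bases too. Define $Gs_a=s'_a$.

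Equality of probabilities gives $G^\dagger e'=e$ for every composed effect, and then $s'=Gs$ for every composed state. Taking $s=\mathcal Es_a$ gives $\mathcal E'G=G\mathcal E$. Summing over a POVM gives $G^\dagger I=I$. Uniqueness holds because the $s_a$ span. ∎

### A.2 Proof of Proposition 1

Enumerate all pairs consisting of an experiment and an outcome. At stage $k$, the agent estimates the first $k$ probabilities within $1/k$, with failure probability at most $\delta2^{-k}$. It halts if the set of worlds consistent with these estimates is nonempty and has diameter at most $\epsilon$ on $\mathcal F$, modulo Wigner maps. It then outputs any member. The test is a first-order statement about finitely many real numbers, so it is decidable.

With probability at least $1-\delta$, the true world is consistent at every stage. This proves soundness. If in that event the agent never halts, there are two consistent worlds at distance above $\epsilon$ at every stage. The space of worlds is a countable product of compact sets. A subsequence therefore converges to two explanations at distance at least $\epsilon$, and $\mathcal W$ is not rigid.

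Conversely, let $\mathcal W'$ be an inequivalent explanation. By compactness of the Wigner group, its distance from $\mathcal W$ exceeds $2\epsilon$ for some finite $\mathcal F$ and some $\epsilon>0$. An agent behaves identically in both worlds, and each output is wrong in at least one. Soundness and halting would give $1-\delta\le2\delta$, which is false for $\delta<1/3$. ∎

### A.3 Pauli expansions

Let $d=2^n$. Every linear map $K$ on $V_d$ has a unique expansion $\sum_{A,B}\chi_{AB}A(\cdot)B$ over Pauli strings. Let $C(K)$ be the Hermitian submatrix with $A,B\ne I$.

If $\operatorname{tr}\circ K=0$, then $K$ has the form (1) with this $C$ and a unique traceless $H$. The maps $e^{tK}$ are channels for all $t\ge0$ exactly when $C(K)\succeq0$ [9]. By taking products and limits, it suffices that they are channels for $t=2^{-k}$. Admissible gauges therefore send pulse generators to Lindbladians.

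The map $\rho\mapsto A\rho B$ has trace $\operatorname{tr}A\operatorname{tr}B$. For $\operatorname{tr}\circ K=0$ this gives
$$C_{AA}=d^{-2}\operatorname{Tr}(K\,\mathrm{Ad}_A),\qquad \operatorname{tr}C=-d^{-2}\operatorname{Tr}K.\tag{A1}$$
In particular, $\operatorname{tr}C$ is gauge invariant. Direct expansion gives
$$(A\otimes B)^-=\tfrac12(A^+\otimes B^-+A^-\otimes B^+).\tag{A2}$$
For weight-one strings $A,B$ on different qubits, the entries $C_{AB}=c$ and $C_{BA}=\bar c$ contribute to (1) the term
$$(\operatorname{Re}c)\,A^-\otimes B^-+\tfrac12(\operatorname{Im}c)\,(A^+\otimes B^--A^-\otimes B^+).\tag{A3}$$

We split $C$ into blocks $C_{11},C_{12},C_{21},C_{22}$. Index 1 denotes weight one, and index 2 denotes weight at least two. On one qubit, define
$$\mathfrak g_0=\operatorname{span}\{A^\pm:A\in V_2^0\},\qquad \mathfrak g=\mathfrak g_0\oplus\mathbb R\,\mathrm{id}.$$
Each term of an element of $\mathfrak g$ multiplies from one side only. Hence, for maps acting on two qubits,
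$$C_{22}(K\otimes Q)=0\quad\text{for every single-qubit map }K\text{ and every }Q\in\mathfrak g.\tag{A4}$$

## Appendix B: Locality is learnable

Let $\mathcal T_q$ be the algebra of linear maps on $V_q$ that preserve $V_q^0$. It contains every channel and every $R_\tau$. Its only invariant subspaces are $0$, $V_q^0$ and $V_q$. Its commutant consists of scalars: if $KR_\tau=R_\tau K$, then $K\tau=\operatorname{tr}[K(I/q)]\,\tau$.

**Lemma B.1.** *The unital algebra $\mathfrak B$ generated by a generating family is $\mathcal T_q$.*

*Proof.* The actions on $V_q/V_q^0$ and on $V_q^0$ define a homomorphism $\mathfrak B\to\mathbb R\times\mathrm{End}(V_q^0)$. It is onto each factor. The factors are non-isomorphic simple algebras, so it is onto their product.

Its kernel consists of maps $\rho\mapsto\operatorname{tr}(\rho)v$, with $v$ in a subspace of $V_q^0$ invariant under $\mathrm{End}(V_q^0)$. If that subspace is $V_q^0$, we are done.

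Otherwise the kernel is zero and $\mathfrak B$ is semisimple. Then $V_q^0$ has an invariant complement, spanned by a trace-one $\tau$ that every gate fixes. The Jordan decomposition $\tau=\tau_+-\tau_-$ is the unique decomposition into positive operators of least total trace. Every gate therefore fixes $\tau_+$, contradicting Definition 2. ∎

Conversely, a family that generates $\mathcal T_q$ is generating. The condition is thus the nonvanishing of some polynomial in the gates, which justifies the genericity statement after Definition 2.

**Proof of Theorem 3.** Write $d=qd'$ with $q=q_1$, and let $\mathcal E_a$ be the gates of site 1. Put $\mathcal E'_a=G(\mathcal E_a\otimes\mathrm{id})G^{-1}$, and let $\Phi$ be the average of these channels.

*Step 1: $\Phi$ has a positive definite fixed point.* The Cesàro limit $\Phi_\infty$ of its powers is a channel that projects onto its fixed points. Put $\varrho=\Phi_\infty(I)$, and let $P$ project onto the support of $\varrho$. Every Hermitian fixed point $O$ satisfies $-\|O\|\varrho\preceq O\preceq\|O\|\varrho$, so it lies in $PV_dP$.

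Since $\Phi(\varrho)=\varrho$, every Kraus operator of every $\mathcal E'_a$ preserves the range of $P$. By Lemma B.1, $PV_dP$ is invariant under $G(\mathcal T_q\otimes\mathrm{id})G^{-1}$. It contains $G(\tau\otimes V_{d'})$, where $\tau$ is a fixed state of the average of the $\mathcal E_a$. Because $\mathcal T_q\tau=V_q$, we get $P=I$.

*Step 2: the fixed observables.* We use the following theorem [12]. If a channel has a positive definite fixed point, the fixed points of its adjoint are exactly the operators that commute with its Kraus operators and their adjoints.

Let $\mathfrak A$ be the unital $*$-algebra generated by the Kraus operators of all the $\mathcal E'_a$. By the theorem, the Hermitian part of its commutant $\mathfrak A'$ is the common fixed space $\mathcal N$ of the maps $\mathcal E_a'^\dagger$.

Each $R_\tau$ is an affine combination of products of gates, and
$$(R_\tau^\dagger\otimes\mathrm{id})(O)=I\otimes\operatorname{tr}_1[(\tau\otimes I)O].$$
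The common fixed space of the maps $\mathcal E_a^\dagger\otimes\mathrm{id}$ is therefore $I\otimes V_{d'}$. Every nonzero invariant subspace meets it nontrivially, because for $O\ne0$ the right side is nonzero for some $\tau$.

Both facts are preserved by similarity. Thus $\dim\mathcal N=d'^2$, and every nonzero subspace invariant under all $\mathcal E_a'^\dagger$ meets $\mathcal N$ nontrivially.

*Step 3: $\mathfrak A$ is a factor.* Suppose $E\ne0,I$ is a central projection of $\mathfrak A$. The Hermitian operators that are off-diagonal with respect to $E$ form a nonzero subspace. It is invariant under each $\mathcal E_a'^\dagger$, since the Kraus operators commute with $E$. None of its nonzero elements commutes with $E$, so it meets $\mathcal N$ trivially. This contradicts Step 2.

Hence $\mathfrak A=U(M_k(\mathbb C)\otimes I)U^\dagger$ for a unitary $U$. The equality $\dim\mathfrak A'=d'^2$ forces $k=q$.

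*Step 4: the gauge factorizes.* Replace $G$ by $\mathrm{Ad}_{U^\dagger}G$, so that $\mathcal E'_a=\tilde{\mathcal E}_a\otimes\mathrm{id}$. Expand $G=\sum_\alpha g_\alpha\otimes K_\alpha$ in a basis $K_\alpha$ of $\mathrm{End}(V_{d'})$. Then $g_\alpha\mathcal E_a=\tilde{\mathcal E}_ag_\alpha$, so each $\ker g_\alpha$ is invariant under $\mathcal T_q$.

These kernels cannot all contain $V_q^0$, since $G$ is invertible. Some $g_\beta$ is therefore invertible. Each $g_\beta^{-1}g_\alpha$ commutes with $\mathcal T_q$ and is a scalar. It follows that $G=G_1\otimes\tilde G$, and after rescaling both factors preserve the trace.

The gauge $\tilde G$ keeps the gates of the other sites completely positive. Induction on $n$ finishes the proof. ∎

## Appendix C: Explanations of a pulsed device

### C.1 Pulsed devices are spanning

By Lemma B.1, the span of the composed states contains every product state, so it is $V_d$.

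Let $\mathcal O$ be the span of the composed effects. On each qubit it is invariant under $\mathcal T_2^\dagger$, the algebra of maps that preserve $\mathbb RI$. It is also invariant under each $L^\dagger$.

Suppose an element of $\mathcal O$ has a nonzero coefficient on a string $P$ with support $S$. Then $\mathcal O$ contains every string $P'$ supported within $S$. To see this, apply on each qubit $k$ the map that sends $P_k$ to $P'_k$ and the other three Pauli basis elements to zero. These maps lie in $\mathcal T_2^\dagger$.

Choose a maximal $S$ such that $\mathcal O$ contains all observables on $S$. The nontrivial POVM makes $S$ nonempty. If $S$ is proper, some Hamiltonian $H=\sum_BA_B\otimes B$, expanded over strings $B$ outside $S$, has a nonscalar $A_B$ with $B\ne I$.

Some string $P$ with support exactly $S$ fails to commute with $A_B$. Put $O=i[A_B,P]\ne0$. The coefficient of $P\otimes B$ in $L^\dagger(O\otimes I)$ is proportional to
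$$\operatorname{tr}\big(P\,i[A_B,O]\big)=-\operatorname{tr}O^2\ne0,$$
since the $D_k$ do not contribute to it. This contradicts maximality. Hence $\mathcal O=V_d$.

### C.2 One-body noise is one-body in every explanation

Say that a map $K$ with $\operatorname{tr}\circ K=0$ has *one-body noise* if only the block $C_{11}(K)$ can be nonzero. This allows any Hamiltonian, as well as collective jump operators.

Such a $K$ is a real linear combination of terms of two kinds:

- maps that act on a single qubit;
- tensor products of elements of $\mathfrak g$, with at least one factor of the form $A^-$.

For the dissipative cross terms, this is (A3). For a Hamiltonian Pauli string, write left and right multiplication on each qubit as $\frac12(A^+\pm iA^-)$. In the commutator, only products with an odd number of factors $A^-$ survive.

For qubits $i\ne j$ and trace-one Hermitian matrices $\tau_1,\dots,\tau_n$, define
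$$\Omega^\tau_{ij}=(4R_{\tau_i}-\mathrm{id})\otimes(4R_{\tau_j}-\mathrm{id})\otimes\bigotimes_{k\ne i,j}4R_{\tau_k}.$$
We have $\mathrm{Ad}_X+\mathrm{Ad}_Y+\mathrm{Ad}_Z=4R_{I/2}-\mathrm{id}$. Let $G=\bigotimes_kG_k$ be a product gauge and put $\tau_k=G_k^{-1}(I/2)$, so that $G_k^{-1}R_{I/2}G_k=R_{\tau_k}$. Then (A1) gives
$$\sum_{A:\ A_i\ne I,\ A_j\ne I}C_{AA}(GKG^{-1})=d^{-2}\operatorname{Tr}(K\,\Omega_{ij}^\tau).\tag{C1}$$

**Lemma C.1.** *If $K$ has one-body noise, then $\operatorname{Tr}(K\Omega^\tau_{ij})=0$ for all $\tau$. If also $G$ is a product gauge and $GKG^{-1}$ is a Lindbladian, then $GKG^{-1}$ has one-body noise.*

*Proof.* For each term of $K$, the trace factorizes over the qubits. A single-qubit term acts trivially on $i$ or on $j$, which gives a factor $\operatorname{Tr}(4R_\tau-\mathrm{id})=0$. A term of the second kind has a factor $A^-$, and
$$\operatorname{Tr}A^-=0,\qquad \operatorname{Tr}(A^-R_\tau)=\operatorname{tr}A^-(\tau)=0.$$
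This proves the first claim.

For the second, the summands in (C1) are nonnegative, so all of them vanish. A positive semidefinite matrix vanishes on every row and column whose diagonal entry is zero. ∎

### C.3 Recovering the Bloch ball

A *slice* of $K$ at qubit $i$ is a map $(\mathrm{id}\otimes\varphi)(K)\in\mathrm{End}(V_2)$. Here $\varphi$ is a linear functional on the maps of the other qubits, with $\varphi(\mathrm{id})=0$.

By the decomposition in C.2, all slices of a map with one-body noise lie in $\mathfrak g$. A product gauge conjugates the space of slices by $G_i$, since conjugation on the other qubits fixes $\mathrm{id}$.

Use coordinates $\frac12(tI+xX+yY+zZ)$ on $V_2$, and put $\mu=\operatorname{diag}(1,-1,-1,-1)$. The maps $A^-$ generate rotations and the maps $A^+$ generate boosts. Hence $Q^T\mu+\mu Q=0$ for all $Q\in\mathfrak g_0$.

**Lemma C.2.** *The symmetric matrices $g$ with $Q^Tg+gQ=0$ for $Q=Z^\pm$ are the matrices $\operatorname{diag}(a,-b,-b,-a)$. If the same equations hold for a second, independent axis, then $g=a\mu$.*

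*Proof.* Invariance under rotations about $z$ separates the $(t,z)$ block from the $(x,y)$ block and makes the latter scalar. Invariance under the boost makes the former a multiple of $\operatorname{diag}(1,-1)$.

Thus $g-g_{tt}\mu$ is a multiple of the projection onto the spatial plane orthogonal to the axis. This can hold for two different axes only if the multiple is zero. ∎

### C.4 Proof of Theorem 5

By C.1, Lemma A.1 and Theorem 3, an explanation is, up to a unitary, $G\mathcal W$ with $G=\bigotimes_iG_i$. By Lemma C.1, every transformed generator has one-body noise.

By (A2), a true generator has the form
$$L=K_i\otimes\mathrm{id}+\mathrm{id}\otimes K_{\rm rest}+\tfrac12\sum_{B\ne I}(A_B^+\otimes B^-+A_B^-\otimes B^+),\tag{C2}$$
where we take the $A_B$ to be traceless. The maps $\mathrm{id}$ and $B^\pm$, $B\neq I$, are linearly independent. Each $A_B^\pm$ is therefore a slice, up to a multiple of $\mathrm{id}$.

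Consequently $G_iA^\pm G_i^{-1}\in\mathfrak g$ for all $A\in\mathcal A_i$. These maps have zero trace, so they lie in $\mathfrak g_0$. It follows that $g=G_i^T\mu G_i$ satisfies the equations of Lemma C.2 for every axis in $\mathcal A_i$.

Choose coordinates with $Z\in\mathcal A_i$. Then $g=\operatorname{diag}(a,-b,-b,-a)$, and $b=a$ unless $i$ is Ising. Trace preservation gives $G_i=\begin{pmatrix}1&0\\v&\Lambda\end{pmatrix}$. The identity $G_ig^{-1}G_i^T=\mu$ reads
$$\begin{pmatrix}1/a&v^T/a\\ v/a&\ vv^T/a-\Lambda\operatorname{diag}(1/b,1/b,1/a)\Lambda^T\end{pmatrix}=\begin{pmatrix}1&0\\0&-I\end{pmatrix}.\tag{C3}$$
Hence $a=1$, $v=0$, $b>0$, and $\Lambda=O\operatorname{diag}(\sqrt b,\sqrt b,1)$ with $O\in O(3)$. The matrix $O$ is a single-qubit unitary conjugation, composed with transposition if $\det O=-1$. This gives the stated form of $G$.

For (a), $\omega T_S$ is admissible exactly when $T_S$ is. For nonempty proper $S$, the map $T_S$ is not positive, so it is not a Wigner map. Lemma A.1 gives the equivalence.

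For (b), $\Delta_i(c)$ commutes with $A^\pm$ for $A\in\mathcal A_i$. It therefore changes only the term $K_i$ in (C2). For $c$ near 1 this term remains a Lindbladian, and the finitely many other operations remain valid by strict positivity. Thus $\Delta_i(c)$ is admissible, and it is not a Wigner map for $c\ne1$. ∎

### C.5 Proof of Corollary 6

Transposition conjugates $A^\pm$ to $\pm(A^T)^\pm$. Suppose $j\in S$ and $i\notin S$. Comparing (A2) with (A3), the block of $C(T_SLT_S)$ between weight-one strings on $i$ and on $j$ is
$$-\mathrm i\,J^{ij}\operatorname{diag}(1,-1,1).\tag{C4}$$
The two corresponding diagonal blocks have traces $\gamma_i$ and $\gamma_j$. Positivity would require $\|J^{ij}\|_{\rm op}^2\le\gamma_i\gamma_j$. Every cut is crossed by a pair that violates this inequality. Theorem 5(a) and Proposition 1 now apply. ∎

## Appendix D: Rigidity under always-on noise

The maps $h=P^-$, $P\in\mathcal P$, generate the adjoint representation of $\mathfrak{su}(d)$, which is absolutely irreducible on $V_d^0$. Their associative algebra therefore consists of all maps that kill $I$ and preserve $V_d^0$.

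The span of the composed states contains a nonzero traceless operator, namely $\rho-I/d$ or $D(I)$. So does the span of the composed effects. Both spans also contain an operator of nonzero trace. The world is thus spanning, and it suffices to study its admissible gauges.

Put $\Pi=R_{I/d}$, $\Theta_\lambda=\Pi+\lambda(\mathrm{id}-\Pi)$ and $N=D\Pi$. Then $\Theta_\lambda$ commutes with each $h$, and
$$\Theta_\lambda D\Theta_\lambda^{-1}=D+(\lambda-1)N.\tag{D1}$$

The trace-annihilating maps are the direct sum of the Hamiltonian maps, the line $\mathbb R(\mathrm{id}-\Pi)$, and two spaces of maps with $H=0$:
$$\mathcal L_0=\{\text{only }C_{11}\text{ can be nonzero}\},\qquad \mathcal L_1=\{C_{11}=0,\ \operatorname{tr}C_{22}=0\}.$$

### D.1 Linear constraints

**Lemma D.1.** *Let $h$ range over the maps $P^-$, $P\in\mathcal P$.*

1. *For $K\in\mathcal L_0$, we have $C_{22}([K,h])=C_{22}([K,D])=0$.*
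2. *The map $K\mapsto(C_{22}([K,h]))_h$ is injective on $\mathcal L_1$.*
3. *The map $K\mapsto(C_{21}([K,h]))_h$ is injective on $\mathcal L_0$.*
4. *$C_{22}(N)$ has eigenvalues of both signs.*

*Proof.* Put $\Gamma=C(K)$, and let $\hat h$ be the real antisymmetric matrix of $h$ on the non-identity strings. Unitary covariance of (1) gives $C([h,K])=[\hat h,\Gamma]$.

*Part 1.* The first equality is immediate from the block form of $\Gamma$. By (A3), $K$ is a sum of single-qubit maps and two-qubit products $Q\otimes Q'$ with $Q,Q'\in\mathfrak g$. A commutator with one $D_i$ alters only one factor, so (A4) gives the second equality.

*Part 2.* Suppose that, for all strings $A,B$ of weight at least two,
$$\langle\hat hA,\Gamma B\rangle+\langle A,\Gamma\hat hB\rangle=0.\tag{D2}$$
Strings with different supports span inequivalent irreducible representations of the single-qubit rotations. By Schur's lemma, $\Gamma_{22}$ is a scalar $c_S$ on each support $S$.

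Let $\sigma$ be a Pauli on qubit $i$, let $B$ have weight at least two, and let $j$ be a neighbor of $i$. Choose non-identity Paulis $a\notin\{\sigma,B_i\}$ and $c\ne B_j$. Let $b$ be the Pauli different from $\sigma$ and $a$. With $P=a_ic_j$ and $A=b_ic_j$, we have $\hat hA=\pm2\sigma$.

If $B$ is supported on $\{i,j\}$, it commutes with $P$. Otherwise $\hat hB$ is zero or a multiple of a string of weight at least two that differs from $A$. In both cases the second term of (D2) vanishes. Hence $\Gamma_{12}=0$.

If $S$ is proper, an edge leaving $S$ supplies an $\hat h$ that sends a string with support $S$ to one with larger support. By (D2), the two scalars agree. All $c_S$ are therefore equal, and the trace condition gives $\Gamma=0$.

*Part 3.* The condition is $\hat h_{21}\Gamma_{11}=0$. For $P$ of weight two, $\hat h$ sends weight-one strings to weight two or to zero. Each column of $\Gamma$, read as a traceless operator, thus commutes with all weight-two strings on edges. Their products span the full matrix algebra, so the column is zero.

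*Part 4.* We have $C_{AB}(N)=d^{-3}\operatorname{tr}(A\,D(I)\,B)$, whose diagonal vanishes. The operator $D(I)$ has a nonzero coefficient on some weight-one string $\sigma$ at a qubit $i$. With $a,b$ the other two Paulis, the entry for $A=a_ic_j$ and $B=b_ic_j$ is nonzero. So $C_{22}(N)$ is Hermitian, traceless and nonzero. ∎

### D.2 Admissible gauges are close to symmetries

Suppose Theorem 7 is false. Then there is a sequence $\gamma\to0$ with admissible gauges $G$ that are not Wigner maps. We may pass to subsequences and compose $G$ on the left with Wigner maps.

Put $L'=\gamma GDG^{-1}$ and $h'=GhG^{-1}$. Since $L'\pm h'$ are Lindbladians, (A1) gives
$$-C(L')\preceq C(h')\preceq C(L'),\qquad \operatorname{tr}C(L')=O(\gamma).\tag{D3}$$
Thus $h'=(H')^-+O(\gamma)$ for a traceless $H'$. The quantity $\operatorname{Tr}h'^2=\operatorname{Tr}h^2$ is fixed, and $\operatorname{Tr}((H')^-)^2=-2d\operatorname{tr}H'^2$. Hence $H'$ is bounded, and along a subsequence each $h'$ converges to a Hamiltonian map $h_\infty$.

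Normalize $G|_{V_d^0}$ to have norm one, and take a limit $G_\infty\ne0$. It satisfies $G_\infty h=h_\infty G_\infty$, so irreducibility makes it invertible. Conjugation by $G_\infty$ is then an automorphism of the adjoint copy of $\mathfrak{su}(d)$.

Every automorphism of $\mathfrak{su}(d)$ is inner up to complex conjugation, so it is implemented by a Wigner map. After removing that map, $h_\infty=h$, and $G_\infty$ is a scalar by Schur's lemma.

Write $G(I/d)=I/d+v$ with $v$ traceless. Since $h(I)=0$, we have $h'v=-h'(I/d)=O(\gamma)$. The limits $h$ have no common kernel in $V_d^0$, so $v\to0$. Therefore
$$G=(\mathrm{id}+K)\,\Theta_\lambda,\qquad K\to0,$$
with no bound yet on $\lambda\ne0$.

Finally, the map $(H,K,s)\mapsto e^{H^-}(\mathrm{id}+K)\Theta_{e^s}$, with $H$ traceless and $K\in\mathcal L_0\oplus\mathcal L_1$, has invertible derivative at zero. By the inverse function theorem, we may assume that $K=K_0+K_1$ with $K_j\in\mathcal L_j$.

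### D.3 The deviation vanishes

Put $x=\|K\|$, $x_1=\|K_1\|$ and $\theta=\gamma(\lambda-1)$. By (D1) and Lemma D.1(1),
$$C_{22}(L')=\theta\,\big(C_{22}(N)+O(x)\big)+O\big(\gamma(x_1+x^2)\big).$$
This matrix is positive semidefinite. Test it on an eigenvector of $C_{22}(N)$ whose eigenvalue has sign opposite to $\theta$. For small $x$ we obtain
$$|\theta|+\|C_{22}(L')\|=O\big(\gamma(x_1+x^2)\big).\tag{D4}$$

Next, $h'=h+[K,h]+O(x^2)$. Parts 1 and 2 of the lemma, together with (D3) and (D4), give $x_1=O(\gamma x_1+x^2)$. Hence $x_1=O(x^2)$ and $\|C_{22}(L')\|=O(\gamma x^2)$.

By (D3), $C(h')=C(L')^{1/2}\,\Xi\,C(L')^{1/2}$ for a contraction $\Xi$. Therefore
$$\|C_{21}(h')\|\le\|C_{22}(L')\|^{1/2}\,\|C_{11}(L')\|^{1/2}=O(\gamma x).$$
Part 3 of the lemma now gives $\|K_0\|=O(\gamma x+x^2)$.

Altogether $x=O(\gamma x+x^2)$. Since $\gamma$ and $x$ tend to zero, eventually $x=0$. Then (D4) gives $\theta=0$, so $\lambda=1$ and $G=\mathrm{id}$. This contradiction proves Theorem 7. ∎

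## Appendix E: Learning with error bars

### E.1 Stability on one edge

For an edge model $m$, let $p(m)$ list the outcome probabilities of all experiments of the following form: at most 13 gates on each qubit, at most one pulse of duration $t_0$, at most 13 further gates on each qubit, and readout. The constant $t_0$ is a small power of two, chosen below.

**Lemma E.1.** *Let $m,m'\in\mathcal Q$ have two-qubit error rates $\eta,\eta'$, and suppose $\|p(m)-p(m')\|_\infty\le\xi$. Then $\eta'=O(\xi+\eta)$, and*
$$m'=(\omega_1\otimes\omega_2)\,m+O\big(\sqrt{\xi+\eta}\big)$$
*for single-qubit Wigner maps that are both unitary or both anti-unitary.*

*Proof.* Since $\mathcal Q$ is bounded, we may assume that $\xi+\eta$ is below a small constant.

*Step 1: an approximate product gauge.* The algebra $\mathcal T_2$ has dimension 13, so products of at most 12 gates span it. Using such products, choose a basis $O_0=I,O_1,O_2,O_3$ of effects on each qubit, and a basis $\rho_\alpha$ of composed two-qubit states. By compactness of $\mathcal Q$, these bases can be chosen with bounded condition numbers.

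The matrix $\operatorname{tr}[(O_a\otimes O_b)\rho_\alpha]$ has a bounded inverse, and its primed counterpart is within $O(\xi)$ of it. All states and effects are bounded, so the primed effects also form well-conditioned bases. Define gauges $G_i$ by $G_i^\dagger O'_a=O_a$, and put $G=G_1\otimes G_2$. The bounds on $G_i^{\pm1}$ do not depend on $t_0$.

Pairing with $O'_a\otimes O'_b$ gives $s'=Gs+O(\xi)$ whenever $s$ is the initial state, some $\rho_\alpha$, or the image of $\rho_\alpha$ under one gate or pulse. The gates and the pulse therefore agree up to $G$ and an error $O(\xi)$. Pairing with the $\rho_\alpha$ gives the same for the readouts.

Choose $t_0$ so that $t_0L'$ and $t_0GLG^{-1}$ always have norm at most $1/4$. The matrix logarithm is Lipschitz on the resulting exponentials. We conclude that $m'=Gm+O(\xi)$.

*Step 2: each $G_i$ is nearly a Wigner map.* Let $L^\circ$ be $L$ with all Kossakowski blocks except $C_{11}$ set to zero. Positivity gives $L-L^\circ=O(\sqrt\eta)$. Hence
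$$L'^\circ=GL^\circ G^{-1}+O(\zeta),\qquad \zeta=\xi+\sqrt\eta+\sqrt{\eta'}.$$

The singular value decomposition writes the coupling as $\sum_ks_kA_k\otimes B_k$, with orthonormal axes on each qubit. For $k=1,2$, slice $L^\circ$ with the Hilbert–Schmidt functionals dual to $B_k^\mp$, remove the scalar part, and multiply by $2/s_k$. This yields four maps $Q_k^\pm\in\mathfrak g_0$. By (A2) and (A3), each differs from $A_k^\pm$ by at most an absolute constant times $c_0$.

All slices of $L'^\circ$ lie in $\mathfrak g$, so each $G_1Q_k^\pm G_1^{-1}$ is within $O(\zeta)$ of $\mathfrak g_0$. Thus $g=G_1^T\mu G_1$ satisfies $Q^Tg+gQ=O(\zeta)$ for these four maps $Q$.

For the maps $A_k^\pm$, this linear system has kernel $\mathbb R\mu$ by Lemma C.2. Its least nonzero singular value is an absolute constant, by rotation invariance. For small $c_0$, the system for the $Q_k^\pm$ is therefore bounded below on $\mu^\perp$, and it still kills $\mu$.

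Hence $g=a\mu+O(\zeta)$. Since $g^{\pm1}$ are bounded, (C3) gives $G_1=\omega_1+O(\zeta)$ for small $\zeta$. For larger $\zeta$ this is trivial. The same argument applies to $G_2$.

*Step 3: the rate is stable.* We now have $\tau_i=G_i^{-1}(I/2)=I/2+O(\zeta)$. By (C1) and Lemma C.1,
$$\eta'=\tfrac1{16}\operatorname{Tr}\big[(L-L^\circ)\,\Omega_{12}^\tau\big]+O(\xi)=\eta+O(\zeta\sqrt\eta+\xi).$$
Absorbing the term $\sqrt{\eta\eta'}$ into the left side gives $\eta'=O(\xi+\eta)$. Thus $\zeta=O(\sqrt{\xi+\eta})$.

*Step 4: the types agree.* Suppose exactly one $\omega_i$ is anti-unitary. By (C4), the transformed Hamiltonian has a Kossakowski matrix of norm $\|J\|_{\rm op}$. The transformed dissipator changes this norm by at most an absolute constant times $\operatorname{tr}C(L)$.

The resulting matrix is within $O(\zeta)$ of $C(L')$, whose norm is at most $\operatorname{tr}C(L')=\operatorname{tr}C(L)+O(\xi)$. For small $c_0$ and $\zeta$, this contradicts $\operatorname{tr}C(L)\le c_0s_2(J)$, because $s_2(J)$ is bounded below on $\mathcal Q$. ∎

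### E.2 Proof of Theorem 8(a)

Partition the edges into a bounded number of matchings. The experiments defining $p$ can be run together on all edges of a matching, since channels on other qubits do not change an edge's marginal. By Hoeffding's inequality, $O(\epsilon^{-4}\log(n/\delta))$ experiments estimate every $p(m_e)$ within $\epsilon^2$, with probability at least $1-\delta$.

For each edge, find any $\hat m_e\in\mathcal Q$ that fits the estimates within $\epsilon^2$. This is a real algebraic feasibility problem of fixed size and degree, so it takes polynomial time. Let $\hat\eta$ be the largest fitted two-qubit error rate, and put $r_0=\epsilon+\sqrt{\hat\eta}$.

Lemma E.1, applied in both directions, gives $r_0=O(\epsilon+\sqrt\eta)$ and
$$\hat m_e=(\omega_{e,i}\otimes\omega_{e,j})\,m_e+O(r_0),\qquad e=\{i,j\},$$
with $\omega_{e,i}$ and $\omega_{e,j}$ of the same type. We may assume that $r_0$ is small, since otherwise a constant error bar is valid.

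It remains to align the frames. For each qubit $i$, choose a reference edge and call its unknown frame $\omega_i$. For each edge $e$ containing $i$, find a qubit Wigner map $o_{e,i}$ that takes its fitted gates on $i$ to within $O(r_0)$ of the reference gates. The map $\omega_i\omega_{e,i}^{-1}$ is one solution.

For any solution, $\omega_i^{-1}o_{e,i}\omega_{e,i}$ commutes with the true gates up to $O(r_0)$. Their commutant is scalar throughout the compact set $\mathcal Q$, and this map preserves the trace. It is therefore $\mathrm{id}+O(r_0)$. After applying the $o_{e,i}$, every fitted edge model is within $O(r_0)$ of $(\omega_i\otimes\omega_j)m_e$.

The signs $\det\omega_i\det\omega_j=\det o_{e,i}\det o_{e,j}$ are now known. Following a spanning tree, transpose the descriptions of suitable qubits so that all $\omega_i$ have the same type. Then $\bigotimes_i\omega_i$ is a Wigner map. Only signs propagate along the tree, so errors do not accumulate. Output as $r$ a sufficiently large constant times $r_0$. ∎

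### E.3 Proof of Theorem 8(b)

Let $\mathcal W_0$ have $H=XX+YY$ and $D_i=\kappa(R_{I/2}-\mathrm{id})$ for a small constant $\kappa>0$. Give it generating gates of full Kraus rank, a positive definite state, and nonscalar readouts with $0\prec M_i\prec I$. Let $\mathcal Q$ be a small closed neighborhood of $\mathcal W_0$ among edge models.

*The accuracy floor.* Put $D^{(2)}=\sum_A(\mathrm{Ad}_A-\mathrm{id})$, summed over the nine weight-two strings. Obtain $\mathcal W_s$ by adding $\beta s^2D^{(2)}$ to the generator. Let $G_s$ multiply the Bloch vector of qubit 1 by $1+s$.

The gauge $G_s$ commutes with all the dissipators. By (A2) and (A4), the generator of $G_s\mathcal W_s$ has Kossakowski matrix
$$\begin{pmatrix}(\kappa/4)I+O(s)&O(s)\\O(s)&\beta s^2I\end{pmatrix},$$
where the $O(s)$ terms do not depend on $\beta$. By the Schur complement criterion, it is positive semidefinite for a large constant $\beta$ and all small $s$. The other operations remain valid by strict positivity.

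Thus $\mathcal W_s$ and $G_s\mathcal W_s$ lie in $\mathcal Q$, have identical statistics, and have $\eta=9\beta s^2$. The gauge divides the eigenvalue gap of $M_1$ by $1+s$. Hence $G_s\mathcal W_s$ is at distance $\Omega(s)$ from both $\mathcal W_s$ and $\mathcal W_0$, modulo Wigner maps. This proves the first claim.

*The number of experiments.* We show that every experiment, of any length, gives final states in $\mathcal W_0$ and $\mathcal W_s$ that differ by $O(s^2)$.

A pulse in $\mathcal W_0$ is Hamiltonian evolution interrupted by independent Poisson resets of the two qubits at rate $\kappa$. Consider a stretch of an experiment with total pulse time $u$, and condition on reset times for which both qubits are reset. Without $H$, the resulting channel would be constant. With $H$, it is within $O(u)$ of that constant channel in diamond norm.

For a small constant $u$, the unconditioned stretch therefore contracts traceless operators in trace norm by a factor of at most $1-\frac12(1-e^{-\kappa u})^2$. In Duhamel's formula, the perturbation injects a traceless operator of norm $O(s^2)$ per unit pulse time. Its effect decays exponentially in the remaining pulse time, so the total difference is $O(s^2)$.

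All outcome probabilities are bounded below by a positive constant. Each experiment therefore contributes $O(s^4)$ to the relative entropy. By the chain rule and Pinsker's inequality, distinguishing $\mathcal W_0$ from $G_s\mathcal W_s$ with constant advantage takes $\Omega(s^{-4})$ experiments, even adaptively.

Choose $s$ to be a large enough constant times $\epsilon$ that these two worlds are more than $2\epsilon$ apart. Consider the event that the algorithm reports $r\le\epsilon$ and a description within $\epsilon$ of $\mathcal W_0$. It has probability at least $0.8$ in $\mathcal W_0$. In $G_s\mathcal W_s$ it implies a wrong error bar, so it has probability at most $0.1$. Hence $\Omega(\epsilon^{-4})$ experiments are necessary. ∎

## Appendix F: Related work

**Intrinsic learning.** The framework and the question come from Huang, Flammia and Preskill [1]. Their positive theorem compares worlds that are all promised to contain a pure state and universal unitary gates. Theorems 5 and 7 compare a noisy world with every world of its dimension. Their examples of unlearnable gate noise and of unlearnable preparation fidelity use unital channels, which do not meet our hypotheses.

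**Gate set tomography and system identification.** Identifiability up to similarity is standard [2, 11], and Lin et al. [3] discuss the ambiguity that survives positivity. Burgarth and Yuasa [10] treat controllable closed systems through Lie algebra automorphisms, an idea we reuse in Appendix D.2. Parvaiz et al. [13] observe that positivity can add identifiability on the boundary of the Lindblad cone. Local gauges also appear when locality is imposed on a Pauli noise model [4]. Theorem 3 derives locality without imposing it on the explanation. Malekakhlagh et al. [8] fix a Pauli gauge through physically motivated symmetry assumptions.

**Lindbladian learning with unknown preparation and measurement.** The closest works are those of Flammia, Sinha and Tong [5] and of Xu, Liu and Chen [6]. Both trust noiseless single-qubit gates, which restricts the gauge to rescalings of Pauli support patterns.

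Reference [5] shows that vanishing Kossakowski entries can fix Hamiltonian coefficients under those gauges, with an Ising chain under single-qubit noise as an example. This is the nearest precedent for the positivity step in Lemma C.1. Its generic non-identifiability theorem lets dissipators occupy the same supports as the interactions, consistent with our floor for $\eta>0$. Reference [6] classifies learnable parameter combinations, shows that coherent structure reduces the gauge freedom, and studies weight-one jumps. Here no operation is trusted, and our uniqueness theorems cover the states, the measurements and the control gates themselves.

**Self-testing.** Dimension assumptions have been used to certify ideal gate sets [7, 14]. Nöller et al. [7] also recover the tensor product structure, starting from perfectly distinguishable states. Their robustness bounds place a noisy device near an ideal target. Our uniqueness theorems identify the noisy device exactly, and need no perfectly distinguishable states.

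**Other borrowed tools.** The view that observable algebras define subsystems is due to Zanardi, Lidar and Lloyd [15]. The Lorentz description of qubit maps is standard [16]. Benatti, Floreanini and Piani [17] used the partially transposed Lindbladian to detect entanglement generation.
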